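# Causal Discovery of Selection from One Generation of a Finite Population

Claude

*Autonomous unpublished manuscript*

**Abstract.** In data shaped by evolution, conditional independence reveals neither the causal relations among the traits involved in selection nor whether selection is present (Dai et al., 2026). We show that this barrier can be passed once the sampled individuals are no longer treated as independent. In a finite population some of them are relatives, and this leaves a trace in the data even when no relationship is recorded. For clonal populations with diffusing heritable factors, we prove that one unlabeled snapshot identifies the causal graph, up to an exactly characterized linear ambiguity. With at least four traits it also identifies the current fitness function. The mechanisms are nonparametric, the heritable factors may regulate one another, and no equilibrium is assumed. For both tasks we determine the critical sample size in every dimension, with matching lower bounds. With two or three traits, even a census cannot consistently confirm selection.

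## 1 Introduction

Causal discovery has to separate dependence produced by causation from dependence produced by selection. In an evolving population both are of interest. If cell size and drug efflux are associated in a bacterial culture, one may regulate the other, or cells with the right combination may leave more offspring. The two explanations call for different treatments.

Selection that acts once, as a filter on the sample, has a mature theory (Spirtes et al., 1995; J. Zhang, 2008; Dai et al., 2025). Dai et al. (2026) observed that selection repeated over generations behaves differently, and gave a graphical model for it. In the conditional independence structure of their model, all ancestors of the selection variable form a clique. Inside this clique no edge can be certified or oriented, and selection itself can never be confirmed, even from several environments. Single-cell biology meets a similar obstacle: one distribution of cell states cannot separate growth, drift and diffusion (Weinreb et al., 2018). Appendix B reviews this literature.

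These conclusions share a premise, namely that the data are i.i.d. draws from the population's distribution. Is that premise harmless? The reproduction through which selection acts also makes individuals related. Two close relatives share almost all of their selective history, and their difference consists of recent mutations on which selection has had little time to act. Such a pair is close to a randomized experiment on the causal mechanisms.

The difficulty is that the data do not say who is related to whom, and nearby points need not be relatives. We show that the relatives do not have to be found. Their total effect is a singularity of the pair correlation at short distances. Its leading term determines the causal mechanisms, and its second correction determines the fitness function. Both can be estimated from a single population.

The required sample size depends on the number $d$ of traits and on the population-scaled mutation rate $\theta$. We find the following thresholds, and prove that below them no method succeeds.

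| Number of traits | Causal graph | Fitness function and selected traits |
|---|---|---|
| $d=2,3$ | $\theta^{1+o(1)}$ | impossible at any sample size |
| $d=4$ | $\theta^{1+o(1)}$ | $\theta^{1+o(1)}$ |
| $5\le d\le 8$ | $\theta^{d/(2d-4)}$ | $\theta^{1+o(1)}$ |
| $d\ge 9$ | $\theta^{d/(2d-4)}$ | $\theta^{(d+4)/(2d-4)}$ |

In §2 we define the finite-population model and show when its data are indistinguishable from i.i.d. data. In §3 we characterize the pair correlation and derive a sound and complete identification result, together with a consistent procedure. In §4 we show that the sample sizes are optimal. We discuss limitations in §5. All proofs are in Appendix A.

## 2 Finite-Population Evolutionary Selection Model

**Notations.** Traits are $X\in\mathbb R^d$ with $d\ge2$, and heritable factors are $\epsilon\in\mathbb R^d$. A function is *regular* if it is smooth and it and all its derivatives are bounded. We write $Dg$ for a Jacobian. The *transitive reduction* of a DAG consists of the edges $X_j\to X_i$ for which there is no other directed path from $X_j$ to $X_i$.

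**Definition 1 (Finite-population evolutionary selection model).** A population evolves on $[0,T]$ as follows, with individuals acting independently given their factors.

- *Causal mechanisms.* $X_i=f_i(X_{\mathrm{pa}(i)},\epsilon_i)$ along a DAG. Solving for the factors gives $\epsilon=g(X)$, where $Dg$ is regular and $\inf\partial_ig_i>0$ for every $i$.
- *Inheritance.* Along each lineage, $d\epsilon=b(t,\epsilon)\,dt+dW$, where $b$ is regular and $W$ is a standard Brownian motion.
- *Selection.* An individual divides into two copies at rate $\beta+r^+(t,X)$ and dies at rate $\beta+r^-(t,X)$. The functions $r^\pm$ are regular, and $\beta>0$ satisfies $\beta\ge2\sup|r^\pm|$. The *fitness* is $r=r^+-r^-$.
- *Founders.* The traits at time $0$ form a Poisson process of intensity $Np_0$. Here $p_0\ge0$ is regular, has all moments, and is scaled so that the expected population size at time $T$ is $N$.
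- *Data.* Each individual alive at time $T$ is sampled independently with probability $n/N$, where $1\le n\le N$. The *snapshot* $\xi$ is the set of sampled trait vectors.

The graph $\mathcal G$ on $X\cup\{S\}$ has $X_j\to X_i$ when $\partial_jg_i\not\equiv0$ and $j\neq i$, and has $X_j\to S$ when $\partial_jr(T,\cdot)\not\equiv0$. Its restriction to $X$ is $\mathcal G_X$. The *regulatory graph* has $\epsilon_j\to\epsilon_i$ when $\partial_jb_i(T,\cdot)\not\equiv0$ and $j\ne i$.

By Itô's formula, the traits along a lineage have generator $L_t=\frac12M:\nabla^2+v\cdot\nabla$, where
$$M=(Dg^\top Dg)^{-1},\qquad v=\tfrac12\big(\Delta g^{-1}\big)\circ g+(Dg)^{-1}\,b\circ g .$$
We call $M(x)$ the *mutational covariance*. The mean density of the population is $Np_t$, where $\partial_tp_t=L_t^*p_t+rp_t$. We write $p=p_T$.

**How does this relate to the model of Dai et al.?** The density $p$ is the law of one lineage weighted by $\exp\int_0^Tr$. This is the small-mutation, continuous-time form of their distribution $p(X^{(T)}\mid S^{(<T)}=1)$. They draw independent copies from it, whereas we sample the population that produces it.

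**Must the heritable factors act independently?** Only the fresh mutations $dW_i$ are independent. The factors may regulate one another through $b$ and may be dependent among the founders. Both $b$ and $r$ may change over time.

**What is large?** The parameter $\beta$ counts generations per unit time. Put
$$\theta=N/\beta,\qquad \delta=n/\theta .$$
We keep $T$ and the functions of the model fixed, assume $\theta\ge1$, and let $\theta,\beta\to\infty$. Constants $C$ do not depend on $N$, $\beta$ or $n$.

**Is the time unit observable?** No. Changing it multiplies $M,v,r,\beta$ by a common constant and leaves the data and all graphs unchanged. Fitness is always understood up to this factor.

We first determine when the i.i.d. description is adequate. Let $\mathbb P_{\rm iid}$ be the law of a Poisson($n$) number of independent draws from $p$.

**Theorem 1 (Range of validity of the i.i.d. model).** Let $s=(d-4)/(d-2)$ if $d\ge5$, and let $s\in(0,1)$ be arbitrary if $d\le4$. For every model and all $n\le\theta$,
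$$\mathrm{KL}\big(\mathrm{Law}(\xi)\,\|\,\mathbb P_{\rm iid}\big)\le C\,n^2\theta^{\,s-2}.$$

For $d\ge5$ the bound vanishes when $n\ll\theta^{d/(2d-4)}$. We next describe what becomes visible beyond this range.

## 3 Model Characterization and Identification

We characterize the dependence between sampled individuals in §3.1 and use it for identification in §3.2. In this section $b,v,r$ denote their values at time $T$.

### 3.1 The Pair Correlation

Let $q_{s,t}$ be the kernel of $Q_{s,t}f(y)=\mathbb E_{s,y}[f(X_t)\exp\int_s^tr]$.

**Lemma 1 (Additional dependence induced by kinship).** Ordered pairs of distinct points of $\xi$ have mean density $n^2\big[p(x)p(y)+\frac2\theta\Gamma(x,y)\big]$, where
$$\Gamma(x,y)=\int_0^T\!\!\int p_s(z)\Big(1+\frac{r^+(s,z)}\beta\Big)q_{s,T}(z,x)\,q_{s,T}(z,y)\,dz\,ds .$$

The function $\Gamma$ depends on the whole history of the population. Its behavior at high frequency depends only on the present.

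**Theorem 2 (High-frequency expansion).** Put $m=k^\top M(x)k$. For $\phi\in C_c^\infty$ and $|k|\ge1$,
$$\iint\Gamma(x,y)\,\phi(x)\,e^{ik\cdot(y-x)}\,dx\,dy=\sum_{l=0}^2\int\phi(x)\,\big(\gamma_l+\beta^{-1}\gamma_l^+\big)(x,k)\,dx+O(|k|^{-5}).$$
The functions $\gamma_l,\gamma_l^+$ do not depend on $\beta$ and are homogeneous of degree $-2-l$ in $k$. Moreover,
$$\gamma_0=\frac pm,\qquad \gamma_2=\gamma_2^\circ+\frac{p\,k^\top Hk}{m^3},\qquad H=rM+(v\cdot\nabla)M-(Dv)M-M(Dv)^\top .$$
Here $\gamma_2^\circ$ is a universal polynomial in $k$, $1/m$, and the derivatives of $p$ and $M$ of order at most two.

Theorem 2 has two implications.

First, $p$ and $\gamma_0$ determine $M$, which involves neither selection nor regulation. Since $M^{-1}=Dg^\top Dg$, the matrix $M(x)$ is the covariance of a linear Gaussian model on $\mathcal G_X$, with no clique added. So if $X_A$ d-separates $X_i$ from $X_j$ in $\mathcal G_X$, then $\det M_{\{i\}\cup A,\{j\}\cup A}\equiv0$. We call $M$ *faithful* if the converse holds.

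Second, $\gamma_2$ then determines the matrix $H$. Fitness and drift enter the evolution of $p_t$ through a single scalar equation, where they are confounded. In $H$, the drift can imitate fitness only by stretching all directions equally at every point. This is so rigid a requirement that the two can be separated.

### 3.2 Model Identification

A *state* is a tuple $\mathfrak s=(p,g,b,r)$ of functions on $\mathbb R^d$ that belongs to one of the classes $\mathfrak S_K$, $K=1,2,\dots$, defined by these conditions:

- $g$ is triangular in some ordering of the variables, $\partial_ig_i\ge1/K$, and $|g(0)|\le K$;
- the derivatives of $p,Dg,b,r$ of orders $0,1,2$ are bounded by $K$ and are $K$-Lipschitz.

Every model has a state at time $T$. The formulas of Theorem 2 define $\gamma_0$ and $\gamma_2$ for every state.

Call an edge $X_j\to X_i$ *linear* if $\partial_jg_i\equiv c\,\partial_jg_j$ for a constant $c$. With additive noise, this means that $\partial f_i/\partial x_j$ is constant.

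**Theorem 3 (Soundness and completeness).** Let $\mathfrak s,\mathfrak s'$ be states with the same density $p>0$.

**(a) Mechanisms.** $\gamma_0=\gamma_0'$ if and only if $g'=Og+c$ for a constant orthogonal matrix $O$ and a constant vector $c$.

**(b) Selection and regulation.** In that case, $\gamma_2=\gamma_2'$ if and only if $r'=r$ and $b'(O\epsilon+c)=Ob(\epsilon)+c'$ for a constant vector $c'$.

**(c) Orientations.** If no edge in the transitive reduction of $\mathcal G_X$ is linear, then $O=I$ in (a), and so $\mathcal G_X'=\mathcal G_X$. If such an edge is linear, it is reversed in some state with the same $p,\gamma_0,\gamma_2$.

**(d) Completeness.** Suppose $\mathfrak s$ is the state of a model and $\mathfrak s'$ has the same $\gamma_0,\gamma_2$. Then $\mathfrak s'$ is the state of a model whose snapshot has exactly the same law, for all $N,\beta,n$.

Thus, apart from the time unit, the three functions $p,\gamma_0,\gamma_2$ determine all that any method can learn about the present state.

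It remains to estimate them from one population. For $j\in\{0,2\}$, fix a real $\chi_j\in C_c^\infty(1,2)$ with $\int\chi_j(t)\,t^{d-3-l}dt=\mathbf 1\{l=j\}$ for $l=0,1,2$. Let $\mathcal H$ be a finite set of bandwidths of the form $2^{-i}$, $i\ge1$. For $\phi\in C_c^\infty$ and an even polynomial $Y$, define
$$\psi(z)=\frac1{|\mathcal H|}\sum_{h\in\mathcal H}h^{-2-j}\!\int\chi_j(|k|)\,Y\!\Big(\frac k{|k|}\Big)\cos\frac{k\cdot z}h\,dk,\qquad U_j=\frac1{2n^2}\sum_{x\ne y\in\xi}\phi(x)\,\psi(y-x).$$
The target of this pair statistic is
$$F_j(\phi,Y)=\int\!\!\int_{|\omega|=1}\phi(x)\,Y(\omega)\,\gamma_j(x,\omega)\,d\omega\,dx .$$

**Lemma 2 (Error in a single population).** Fix $\eta_0>0$ and suppose $h\le\theta^{-\eta_0}$ for all $h\in\mathcal H$. Put $\ell=\log(1/h)$ if $d=2$ and $\ell=1$ otherwise. Then $\mathbb E(\theta U_j-F_j)^2\le CR_j^2$, where
$$R_j^2=\max_{h\in\mathcal H}\Big\{h^2+\beta^{-2}+h^{-2j}\Big[\frac{\theta^2h^{d-4}}{n^2}+\frac{\theta\ell}{n^2h^2}+\frac{\ell^2}n+\frac{\ell^2}\theta+\frac{h^d}{|\mathcal H|}\Big]\Big\}.$$
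The constant is uniform over *normalized* test functions. These are the ones whose derivatives up to an order $J(d,\eta_0)$ have norm at most one, in $L^1$ and $L^\infty$ for $\phi$, and in $L^\infty$ on the sphere for $Y$.

Fix countably many normalized $\phi$ whose span is dense in $C_c^\infty$, starting with a nonzero $\phi_1\ge0$. Let $Y$ range over the normalized monomials of even degree. We choose the time unit so that $F_0(\phi_1,1)=1$.

The *first-order features* of a state are the numbers $\int\phi p$ and $F_0(\phi,Y)$. The *second-order features* also include the numbers $F_2(\phi,Y)$. We enumerate the features and compare feature vectors by $\rho(F,F')=\sum_i2^{-i}\min(1,|F^i-F'^i|)$.

**Algorithm 1 (Model identification from one snapshot).**

**Input:** the snapshot $\xi$, bandwidths $\mathcal H$, a tolerance, and the choice of first or second order.

**Procedure:** Estimate the features by $n^{-1}\sum_{x\in\xi}\phi(x)$ and $U_j(\phi,Y)/U_0(\phi_1,1)$. Find the least $K$ for which some state in $\mathfrak S_K$ has features within the tolerance of these estimates.

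**Output:** the set $\widehat{\mathfrak S}$ of all such states in $\mathfrak S_K$. Declare an edge absent, or a minor of $M$ identically zero, when this holds for some state in $\widehat{\mathfrak S}$.

Define the critical exponents
$$\alpha_j=\min\Big\{1,\frac{d+2j}{2d-4}\Big\},\qquad j\in\{0,2\},$$
with $\alpha_j=1$ when $d=2$. For $\alpha<1$, say that $n$ is *above* $\theta^\alpha$ if $n/\theta^\alpha\to\infty$, and *below* it if $n/\theta^\alpha\to0$. For $\alpha=1$, these words mean $n\ge\theta^{1+\eta}$ and $n\le\theta^{1-\eta}$ respectively, for some fixed $\eta>0$.

**Theorem 4 (Recovery from one snapshot).** There are bandwidths and tolerances, depending only on $d$, $\eta$ and the orders of magnitude of $n,\theta,\beta$, such that the following hold for every model, with probability tending to one.

**Causal graph.** Let $n$ be above $\theta^{\alpha_0}$, and use first-order features. If no edge in the transitive reduction of $\mathcal G_X$ is linear, Algorithm 1 returns $\mathcal G_X$ exactly. If $M$ is faithful, the PC algorithm (Spirtes et al., 2000), run on the declared minors, returns the Markov equivalence class of $\mathcal G_X$.

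**Selection.** Let $d\ge4$, let $n$ be above $\theta^{\alpha_2}$, and use second-order features. Algorithm 1 returns $\mathrm{pa}_{\mathcal G}(S)$ exactly, and the fitness functions in $\widehat{\mathfrak S}$ converge to $r$, locally uniformly in probability. Neither faithfulness nor nonlinearity is needed for this. If no edge in the transitive reduction is linear, the regulatory graph is also returned exactly.

For example, take $X_1\to X_2\to S\leftarrow X_3$ with $X_2=\tanh X_1+\epsilon_2$, and add an isolated trait $X_4$. Let $X_i=\epsilon_i$ for $i\neq 2$. The clique-augmented graph of Dai et al. gives an unoriented triangle on $X_1,X_2,X_3$. In contrast, the only nonzero entry of $M$ above the diagonal is $M_{12}=\operatorname{sech}^2x_1$. Theorem 4 removes the two spurious edges, orients $X_1\to X_2$, and reports that exactly $X_2$ and $X_3$ are directly selected.

The recovery of $r$ does not use triangularity. After enlarging $\mathfrak S_K$, the same proof covers every diffeomorphism $g$ with $Dg$ and $(Dg)^{-1}$ regular. In particular, it allows each factor to act on many traits.

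## 4 Optimality of the Sample Sizes

Could a procedure that uses more than pairs succeed with fewer samples or fewer traits? It could not, even if it knows $N$, $\beta$ and $n$.

**Theorem 5 (Matching lower bounds).**

**(a) Causal graph.** Any two choices of causal mechanisms can be completed to stationary models with $b=0$ whose snapshot laws have total variation distance tending to zero whenever $n$ is below $\theta^{\alpha_0}$.

**(b) Selection.** Fix a nonzero smooth $\zeta$ with $0\le\zeta\le1$, supported in the unit ball. There is a model with $r\equiv0$ and, for each $c\in(0,1]$, a model with the same mechanisms and $r(T,\cdot)=c\zeta$, whose snapshot laws satisfy
$$\mathrm{TV}\le Cc\cdot\begin{cases}1,& d\le3,\\ (n/\theta)\log(e\theta),&4\le d\le8,\\ n/\theta^{\alpha_2},& d\ge9.\end{cases}$$
The constant $C$ does not depend on $c$.

So below $\theta^{\alpha_0}$ no adjacency can be tested consistently, and below $\theta^{\alpha_2}$ the presence of selection cannot. For $d\le3$, a small fixed $c$ gives $\mathrm{TV}\le1/2$ at every sample size, including $n=N$. Together with Theorem 4, this establishes the table of §1.

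Both exponents tend to $1/2$ as $d$ grows. Measuring more traits makes it less likely that unrelated individuals resemble each other by chance.

## 5 Conclusion and Limitations

One generation of a finite population identifies the causal relations inside the selection clique and, with at least four traits, the selection itself. The information comes from kinship that is never observed, and we have determined how large the sample must be to expose it.

The results assume clonal reproduction, independent individuals, small mutations, and exact measurement of all traits. They do not cover recombination, mutations of fixed size per generation, or non-heritable noise, all of which blur the resemblance of close relatives. Constants depend on $d$ and on the model. Thresholds with exponent one are located only up to a factor $\theta^{o(1)}$. Each pair statistic takes quadratic time, but we make no efficiency claim for the fitting step, and we report no experiments.

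## A Proofs of Main Results

The coefficients of $L_t$ are regular and $M$ is uniformly elliptic. Standard parabolic theory (Friedman, 1964) gives $0<q_{s,t}\le C(t-s)^{-d/2}$ and $\|Q_{s,t}f\|_\infty\le C\|f\|_\infty$. Also, $p_t(x)$ is regular in $(t,x)$, and $p$ is positive with all moments finite.

We use three facts about a Poisson process of finite intensity $\Pi$. Let $D_\tau\Phi$ be the change in a functional $\Phi$ when the point $\tau$ is added, and put $\Upsilon(u)=u\log u-u+1$.

**(P1)** For square-integrable $\Phi$, $\operatorname{Var}\Phi=\sum_{l\ge1}\frac1{l!}\|\mathbb E D^l\Phi\|^2_{L^2(\Pi^l)}$ (Last and Penrose, 2011).

**(P2)** If $\Phi>0$ and $\mathbb E\Phi=1$, then $\mathbb E[\Phi\log\Phi]\le\mathbb E\big[\Phi\int\Upsilon(1+D_\tau\Phi/\Phi)\,\Pi(d\tau)\big]$ (Wu, 2000).

**(P3)** For $1\le\kappa\le2$, $\mathbb E\big|\sum_\tau f(\tau)-\int f\,d\Pi\big|^\kappa\le C\int|f|^\kappa d\Pi$. This is the inequality of von Bahr and Esseen (1965), applied to ever finer splittings of the process into i.i.d. parts.

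### A.1 Families and the proof of Lemma 1

An *$l$-tree* is a binary tree that starts as one lineage at time $0$, ends in $l$ labeled leaves at time $T$, and carries a continuous trait path along its edges. We write $\int_\tau$ for integration against edge length, and $|\tau|$ for the number of leaves.

Let $\mu_l$ be the following measure on $l$-trees. It counts labeled topologies, puts Lebesgue measure on compatible branch times, gives the root the measure $p_0(y)dy$, and runs the diffusion $L_t$ independently along the edges. For bounded $V(t,x)$, set
$$\Pi_l^V(d\tau)=N\Big(\frac nN\Big)^l\prod_{\text{branch points}}2(\beta+r^+)\;\exp\Big(\int_\tau V\Big)\,\mu_l(d\tau).$$
Let $u(s,y)$ be the probability that an individual at $(s,y)$ has a sampled descendant, and put $\tilde r=r-2(\beta+r^+)u\le r$. A *family* consists of all sampled descendants of one founder, when there are any, together with the tree they span.

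**Lemma A.1.** The trees spanned by ordered $l$-tuples of distinct members of one family have mean measure $\Pi_l^r$. Those for which the tuple is the whole family have mean measure $\Pi_l^{\tilde r}$.

These are the many-to-few formula (Harris and Roberts, 2017) and the usual birth–death tree likelihood (FitzJohn, 2010). We recall the derivation.

*Proof.* Write $B=\beta+r^+$ and $B'=\beta+r^-$. Along a prescribed lineage, the absence of events has weight $\exp(-\int(B+B'))$. A division not shown in the tree has density $2Bz$. The factor $2$ chooses the daughter that continues the lineage. We have $z=1$ if the other daughter is unconstrained, and $z=1-u$ if she must have no sampled descendant.

Summing over the number and times of these divisions gives the potential $2Bz-B-B'$, which is $r$ or $\tilde r$ respectively. Each branch point contributes $B$, times $2$ for assigning the labeled subtrees to the daughters. Each leaf is sampled with probability $n/N$. ∎

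The families therefore form a Poisson process of intensity $\Pi=\sum_l\Pi_l^{\tilde r}/l!$, with labels forgotten. Let $c_l$ be the density of the leaf positions under $\Pi^r_l$. Then $c_1=np$ and $c_2=2n\delta\,\Gamma$. Adding the pairs from different families proves Lemma 1. ∎

Every $(l+1)$-tree arises in exactly one way by attaching leaf $l+1$ to a point of an $l$-tree. Hence, under $\Pi^V_{l+1}$, the first $l$ leaves span $\tau$ and the last leaf lies at $x$ with measure $\Pi_l^V(d\tau)\,\lambda_\tau^V(x)\,dx$. For $V\le r$,
$$\lambda^V_\tau(x)=\frac{2n}N\int_{(s,y)\in\tau}(\beta+r^+)\,q^V_{s,T}(y,x)\le3\delta\int_{(s,y)\in\tau}q_{s,T}(y,x).\tag{1}$$
Here $q^V$ is the kernel with potential $V$ in place of $r$. An $l$-tree has at most $l$ lineages at any time. So for $f\ge0$,
$$\int c_{l+1}(x_1,\dots,x_l,z)f(z)\,dz\le3l\delta\,c_l(x_1,\dots,x_l)\int_0^T\|Q_{s,T}f\|_\infty\,ds.\tag{2}$$

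### A.2 Proof of Theorem 1

**Step 1: Reduction to a conditional intensity.** Put $\nu=np$. Let $\nu_1>0$ be the intensity of families with one member, and set
$$\Lambda(x)=\nu_1(x)+\sum_{\text{families }\tau}\lambda^{\tilde r}_\tau(x).$$
For a nonnegative test function $\Psi$, Mecke's formula for the families gives
$$\mathbb E\sum_{x\in\xi}\Psi(x,\xi\setminus x)=\sum_{l\ge1}\frac1{(l-1)!}\,\mathbb E\int\Psi\big(x_l,\xi\cup\{x_1,\dots,x_{l-1}\}\big)\,d\Pi_l^{\tilde r}=\mathbb E\int\Psi(x,\xi)\Lambda(x)\,dx .$$
The second equality uses the attachment decomposition and Mecke's formula once more. In particular, $\mathbb E\Lambda=\nu$.

The law of $\xi$ has a density $\Phi$ with respect to $\mathbb P_{\rm iid}$, and $\Phi>0$ because $\nu_1>0$. By Mecke's formula for $\mathbb P_{\rm iid}$, the same identity holds with $\nu(x)\Phi(\xi\cup x)/\Phi(\xi)$ in place of $\Lambda(x)$. This quantity therefore equals $\mathbb E[\Lambda(x)\mid\xi]$. Now (P2) and Jensen's inequality give
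$$\mathrm{KL}\le\int\nu(x)\,\mathbb E\,\Upsilon\big(\Lambda(x)/\nu(x)\big)\,dx.\tag{3}$$

**Step 2: Moment bounds.** Fix $x$. Let $Z_a(\tau)$ be the sum of $q_{T-a,T}(y,x)$ over the positions $y$ of the lineages of $\tau$ at time $T-a$. Then $Z_a\le C|\tau|a^{-d/2}$.

Also, $Z_a$ is at most the corresponding sum over the ancestors of the individual leaves. Apply Lemma A.1 with $l=1,2$, integrate out the second leaf by (1), and use $\delta\le1$. This gives
$$\int|\tau|Z_a\,d\Pi\le C(1+\delta)\,n\int p_{T-a}(y)\,q_{T-a,T}(y,x)\,dy\le C\nu .$$
Hence, for $1<\kappa\le2$,
$$\int Z_aZ_{a'}\,d\Pi\le C\nu\max(a,a')^{-d/2},\qquad\int Z_a^\kappa\,d\Pi\le C\nu\,a^{-(\kappa-1)d/2}.$$

**Step 3: Old and recent attachments.** Choose $a_0>0$, and $\kappa\in(1,2)$ with $(\kappa-1)d<2\kappa$. Split the integral defining $\lambda_\tau^{\tilde r}$ at age $a_0$, and center the two resulting sums over families. This gives $\Lambda/\nu=1+W_{\rm old}+W_{\rm new}$. Since $\Upsilon(1+z)\le C\min(z^2,|z|^\kappa)$,
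$$\Upsilon(\Lambda/\nu)\le C\big(W_{\rm old}^2+|W_{\rm new}|^\kappa\big).$$
By (1), Step 2, (P3), Minkowski's inequality and $\nu=\delta\theta p$,
$$\nu\,\mathbb EW_{\rm old}^2\le C\delta^2\!\iint_{a_0<a,a'\le T}\!\!\max(a,a')^{-d/2}da\,da',\qquad \nu\,\mathbb E|W_{\rm new}|^\kappa\le C\delta^2(\theta p)^{2-\kappa}a_0^{\kappa-(\kappa-1)d/2}.$$

For $d\ge5$, take $a_0=(\theta p(x))^{-2/(d-2)}$. Both bounds are then at most $C\delta^2a_0^{2-d/2}=C\delta^2(\theta p)^s$. For $d\le4$, take $a_0=T$ and $\kappa=2-s$, which gives the same bound. Finally, $\int p^s<\infty$ by Hölder's inequality, since $p$ has all moments. Substituting into (3) completes the proof. ∎

### A.3 Proof of Theorem 2

Write $a=T-s$, and let $v,r$ without a time index denote values at $T$. Give the monomial $a^lk^\alpha$ the *weight* $2l-|\alpha|$. Since $m\ge c|k|^2$, a term of weight $w$ with bounded coefficient, multiplied by $e^{-am/2}$, is $O(|k|^{-w}e^{-c'a|k|^2})$. Its integral over $a$ is $O(|k|^{-w-2})$.

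**Step 1: Propagation of a plane wave.** For regular $\phi$, the function $Q_{T-a,T}(\phi e^{ik\cdot x})$ is annihilated by $\partial_a-L_{T-a}-r(T-a,\cdot)$. Put
$$\Psi=ik\cdot x+ia\,k\cdot v-\tfrac a2m,\qquad\tilde\nabla=\nabla-\tfrac a2(\nabla m),$$
$$P_1=iMk\cdot\tilde\nabla,\qquad P_2=\tfrac12M:\tilde\nabla\tilde\nabla+v\cdot\tilde\nabla-a\,Mk\cdot\nabla(k\cdot v)+r .$$
We have $e^{-\Psi}\nabla e^\Psi=ik+\tilde\nabla+ia\nabla(k\cdot v)$ as operators. Therefore
$$e^{-\Psi}\big(\partial_a-L_{T-a}-r(T-a,\cdot)\big)e^\Psi=\partial_a-P_1-P_2-P_3 .$$
The operator $P_3$ collects the remaining terms containing $ia\nabla(k\cdot v)$, and the $O(a)$ changes of $v$ and $r$. It raises weight by at least one. The operator $P_1$ lowers weight by one, and $P_2$ preserves it.

Define
$$w_1=\int_0^aP_1\phi,\qquad w_2=\int_0^a(P_1w_1+P_2\phi).$$
These have weights $1$ and $2$. The residual of $e^\Psi(\phi+w_1+w_2)$ in the equation has weight at least $1$. Duhamel's formula and the $L^\infty$ bound on $Q$ give, uniformly in $a\in[0,T]$ and $x$,
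$$Q_{T-a,T}(\phi e^{ik\cdot x})=e^\Psi(\phi+w_1+w_2)+O(|k|^{-3}).\tag{4}$$
The term $w_1$ does not involve $v$ or $r$. The part of $w_2$ that does is
$$a\,v\cdot\nabla\phi+\phi\Big[ar-\frac{a^2}4v\cdot\nabla m-\frac{a^2}2Mk\cdot\nabla(k\cdot v)\Big].\tag{5}$$

**Step 2: The expansion.** The left side of Theorem 2 equals
$$\int_0^T\!\!\int p_{T-a}\big(1+r^+(T-a,\cdot)/\beta\big)\;Q_{T-a,T}(\phi e^{-ik\cdot x})\;Q_{T-a,T}(e^{ik\cdot x})\,dx\,da .$$
Insert (4) with $(\phi,-k)$ and with $(1,k)$. The phases cancel and leave $e^{-am}$. The remainders contribute $O(|k|^{-3}e^{-c'a|k|^2}+|k|^{-6})$ to the product, which integrates to $O(|k|^{-5})$.

Expand $p_{T-a}$ and $r^+(T-a,\cdot)$ to first order in $a$. Discard terms of weight at least $3$, and extend the $a$-integral to infinity. Each of these steps costs $O(|k|^{-5})$. Terms of weight $l$ now integrate to functions homogeneous of degree $-2-l$. Moving all derivatives off $\phi$ by integration by parts gives the stated form. Weight $0$ gives $\gamma_0=p/m$.

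**Step 3: The weight-two term.** We have $\partial_tp=\frac12\nabla^2\!:\!(Mp)-\operatorname{div}(vp)+rp$ at time $T$. The terms free of $v$ and $r$ each contain two spatial derivatives in total, and they define $\gamma_2^\circ$. By (5), applied to both factors, the other terms sum to
$$e^{-am}\Big\{a\operatorname{div}(vp\phi)+p\phi\Big[ar-\frac{a^2}2v\cdot\nabla m-a^2Mk\cdot\nabla(k\cdot v)\Big]\Big\}.$$
Integration by parts in $x$ turns the first summand into $a^2e^{-am}p\phi\,v\cdot\nabla m$. Integrating over $a$ then gives
$$p\phi\Big[\frac r{m^2}+\frac{v\cdot\nabla m-2k^\top(Dv)Mk}{m^3}\Big]=\phi\,\frac{p\,k^\top Hk}{m^3}.\qquad∎$$

### A.4 Proof of Theorem 3

**(a)** Since $p>0$, we have $\gamma_0=\gamma_0'$ if and only if $M=M'$. This holds if and only if the diffeomorphism $g'\circ g^{-1}$ has an orthogonal Jacobian everywhere. Such a map and its inverse are both $1$-Lipschitz, so it is a rigid motion.

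**(b)** Put $w(\epsilon)=b(\epsilon)-O^\top b'(O\epsilon+c)$ and $\sigma=(r-r')\circ g^{-1}$. Rigid motions preserve the Laplacian, so $v-v'=(Dg)^{-1}w\circ g$.

The difference $H-H'$ is $(r-r')M$ plus the Lie derivative of the tensor $M$ along $v-v'$. In the coordinates $\epsilon=g(x)$, the tensor $M$ is the identity. So $\gamma_2=\gamma_2'$ is equivalent to
$$Dw+Dw^\top=\sigma I .$$
Taking the trace gives $\operatorname{div}w=d\sigma/2$. Taking the divergence gives $\Delta w=(1-d/2)\nabla\sigma$. A second divergence, in the sense of distributions, gives $(d-1)\Delta\sigma=0$.

Since $\sigma$ is bounded and harmonic, it is constant. Then $w$ is bounded and harmonic, so it is constant too, and $\sigma=0$. The converse is immediate.

**(c)** Let $g'=Og+c$ be triangular in an ordering $\pi$. If $\pi$ is topological for $\mathcal G_X$, then $O=Dg'(Dg)^{-1}$ is orthogonal and triangular with positive diagonal, so $O=I$. Otherwise $\pi$ puts $i$ before $j$ for some edge $X_j\to X_i$ of the transitive reduction. We show that this edge is linear.

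For an index set $A$, let $V_A$ be the space of vectors $z$ for which $z\cdot g(x)$ depends only on $x_A$. As $Dg$ is invertible, $\dim V_A\le|A|$. Also, $V_A\cap V_B=V_{A\cap B}$ and $V_A+V_B\subseteq V_{A\cup B}$.

Let $A$ be the initial segment of $\pi$ ending at $i$. Let $B$ be the set of ancestors of $i$ in $\mathcal G_X$, including $i$. The rows of $O$ indexed by $A$ show that $\dim V_A=|A|$, and clearly $V_B=\mathbb R^B$. Hence
$$\dim V_{A\cap B}\ge|A|+|B|-|A\cup B|=|A\cap B|>\dim V_{(A\cap B)\setminus\{i\}} .$$
So for some $z\in\mathbb R^B$, the function $z\cdot g$ depends on $x_i$ but not on $x_j$.

Among the $g_l$ with $l\in B$, only $g_i$ depends on $x_i$, so $z_i\ne0$. Only $g_i$ and $g_j$ depend on $x_j$, because the edge lies in the transitive reduction. Thus $z_i\partial_jg_i+z_j\partial_jg_j\equiv0$, and the edge is linear.

Conversely, suppose $\partial_jg_i=c_0\,\partial_jg_j$ for such an edge, so that $c_0\ne0$. Take a topological ordering in which $j$ immediately precedes $i$. Replace $g_i,g_j$ by
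$$g_i'=\frac{g_i-c_0g_j}{\sqrt{1+c_0^2}},\qquad g_j'=\frac{c_0g_i+g_j}{\sqrt{1+c_0^2}},$$
and rotate $b$ accordingly. Then $\partial_jg_i'=0$, $\partial_ig_i'>0$, $\partial_jg_j'=\sqrt{1+c_0^2}\,\partial_jg_j$, and $\partial_ig_j'\ne0$. So $g'$ is triangular once $i$ and $j$ are swapped, and the edge is reversed.

**(d)** A rigid motion only relabels the factors and leaves the trait process unchanged. To add $c'$ to the drift, replace each path $\epsilon_t$ by $\epsilon_t+c'(t-T)$, and transport $b$, $r^\pm$ and $p_0$ by the same shift. The result is a model, and every individual has the same traits as before at time $T$. ∎

### A.5 Proof of Lemma 2

Let $\psi^\circ(z)=\int\chi_j(|k|)Y(k/|k|)e^{ik\cdot z}dk$. This is a real, even Schwartz function, and all its moments vanish. Put
$$G_h(x,y)=\tfrac12\big(\phi(x)+\phi(y)\big)\psi^\circ\Big(\frac{y-x}h\Big),\qquad G=\frac1{|\mathcal H|}\sum_hh^{-2-j}G_h .$$
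Then $\theta U_j=(2n\delta)^{-1}\sum_{x\ne y\in\xi}G(x,y)$. With $J_0=\lceil5+1/\eta_0\rceil$, Taylor's formula gives
$$\sup_x\Big|\int G_h(x,y)p(y)\,dy\Big|\le Ch^{J_0}\le Ch^5/\theta.\tag{6}$$
This bound, those below, and the remainder in Theorem 2 use at most $J=J_0+d+1$ derivatives of $\phi$ and $Y$. This gives the asserted uniformity.

**Step 1: Mean.** Use Lemma 1. By (6), the term $p(x)p(y)$ contributes $O(h)$ at each bandwidth. For the term $\Gamma$, apply Theorem 2 at frequency $k/h$ and integrate in polar coordinates. The conditions on $\chi_j$ remove the orders $l\ne j$. What remains is $F_j+O(h+\beta^{-1})$.

**Step 2: Variance decomposition.** For families $\tau,\tau'$, with sums taken over leaves, put
$$A(\tau)=\sum_{x\ne y\in\tau}G(x,y),\qquad B(\tau,\tau')=\sum_{x\in\tau,\,y\in\tau'}G(x,y),\qquad A'(\tau)=\int B(\tau,\tau')\,\Pi(d\tau').$$
By (P1),
$$\operatorname{Var}\sum_{x\ne y\in\xi}G(x,y)=\int(A+2A')^2d\Pi+2\iint B^2\,d\Pi\,d\Pi .$$

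**Step 3: The first integral.** By Minkowski's inequality it suffices to treat one bandwidth. Let $A_h,A_h'$ be defined with $G_h$ in place of $G$.

By (2), $\int|\tau|^2d\Pi\le Cn(1+\delta)$. So (6) gives $\int A_h'^2d\Pi\le Cn^3(1+\delta)h^{10}/\theta^2$. Next,
$$\int_0^T\big\|Q_{T-a,T}|G_h(x,\cdot)|\big\|_\infty da\le C\int_0^T\min(1,h^da^{-d/2})\,da\le Ch^2\ell .$$
Expand the square, and use (2) to integrate out one leaf at a time:
$$\int A_h^2\,d\Pi=2\!\int G_h^2\,c_2+4\!\int G_h(x,y)G_h(x,z)\,c_3+\!\int G_h(x,y)G_h(z,w)\,c_4\le Cn\big(\delta h^2\ell+\delta^2h^4\ell^2+\delta^3h^4\ell^2\big).$$
After division by $(n\delta h^{2+j})^2$, the two bounds contribute at most a constant times
$$h^2+h^{-2j}\Big[\frac{\theta\ell}{n^2h^2}+\frac{\ell^2}n+\frac{\ell^2}\theta\Big].$$

**Step 4: The second integral.** For $u=Q_{T-a,T}f$, Gårding's inequality in the Sobolev space $H^{-1}$ gives
$$\partial_a\|u\|_{H^{-1}}^2\le-c\|u\|_2^2+C\|u\|^2_{H^{-1}}.$$
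Hence $\int_0^T\|u\|_2^2\,da\le C\|f\|^2_{H^{-1}}$. Since $p_s$ is bounded, the formulas for $c_1$ and $c_2$ yield
$$\int\Big|\sum_{x\in\tau}f(x)\Big|^2d\Pi\le Cn\int|\hat f(k)|^2\,\Omega(k)\,dk,\qquad\Omega(k)=1+\frac\delta{1+|k|^2}.$$

Apply this inequality in each variable of $G$ in turn. We have
$$\hat G(k,k')=\tfrac12\hat\phi(k+k')\big(\hat\psi(k)+\hat\psi(k')\big),\qquad \Omega(k')\le2\big(1+|k+k'|^2\big)\Omega(k).$$
Different bandwidths have disjoint Fourier supports. Therefore
$$\iint B^2\,d\Pi\,d\Pi\le Cn^2\int|\hat\psi|^2\Omega^2\le\frac{Cn^2}{|\mathcal H|^2}\sum_hh^{d-4-2j}\big(1+\delta^2h^4\big).$$
Dividing by $(n\delta)^2$ gives the two remaining terms of $R_j^2$. ∎

### A.6 Proof of Theorem 4

Let $j=0$ for the first part and $j=2$ for the second.

**Step 1: Bandwidths.** If $\alpha_j<1$, take one bandwidth $h\asymp\theta^{-1/(d-2)}$. The first two bracketed terms of $R_j^2$, multiplied by $h^{-2j}$, are both of order $(\theta^{\alpha_j}/n)^2$ and tend to zero. The other terms also tend to zero. For $j=2$ this uses $d\ge9$, which gives $4/(d-2)<\alpha_2<1$.

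If $\alpha_j=1$, we may assume $\eta\le1$. Take all dyadic $h\in[\theta^{-\eta/8},\theta^{-\eta/16}]$. The first four bracketed terms contribute $O(\ell^2h^{-6}\theta^{-\eta})=o(1)$. The last contributes $h^{d-2j}/|\mathcal H|$, which tends to zero because $d\ge2j$ and $|\mathcal H|\to\infty$.

In all cases $R_0\le R_j\to0$.

**Step 2: Features.** By (2), the estimate of $\int\phi p$ has variance $O(1/n+1/\theta)$. By Lemma 2 and the choice of time unit, $\theta U_0(\phi_1,1)=1+O_P(R_j)$. The true features are uniformly bounded. Hence the estimated feature vector satisfies $\rho(\hat F,F(\mathfrak s))=O_P(R_j)$. Take the tolerance $\sqrt{R_j}$. We work on the event $\rho(\hat F,F(\mathfrak s))\le\sqrt{R_j}$, whose probability tends to one.

**Step 3: Fitting.** By the Arzelà–Ascoli theorem, each $\mathfrak S_K$ is compact under local $C^2$ convergence of $(p,g,Dg,b,r)$. The feature map $F$ is continuous on it. Let $K_0$ be the least $K$ with $F(\mathfrak s)\in F(\mathfrak S_K)$, and put
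$$E=\{\mathfrak s'\in\mathfrak S_{K_0}:F(\mathfrak s')=F(\mathfrak s)\}.$$
For $K<K_0$, the set $F(\mathfrak S_K)$ has positive distance from $F(\mathfrak s)$. So the algorithm eventually selects $K_0$, and
$$E\subseteq\widehat{\mathfrak S}\subseteq\big\{\mathfrak s'\in\mathfrak S_{K_0}:\rho(F(\mathfrak s'),F(\mathfrak s))\le2\sqrt{R_j}\big\}.$$
By compactness, the right side eventually lies in any given neighborhood of $E$.

The absence of an edge and the vanishing of a minor are closed conditions. Such a condition is therefore declared true if it holds throughout $E$, and is eventually declared false if it fails throughout $E$.

States in $E$ have the true $p$ and $\gamma_0$, because the test functions separate continuous functions that are even in $\omega$. With second-order features they also have the true $\gamma_2$, since the difference $p\,k^\top(H-H')k/m^3$ is even. By Theorem 3, all states in $E$ thus have the true $M$, and with second-order features the true $r$. Under the nonlinearity condition they have the true $\mathcal G_X$, and with second-order features the true regulatory graph. All claims follow. ∎

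### A.7 Proof of Theorem 5

**Part (a).** Let $p\propto\exp(-\sqrt{1+|x|^2})$. For any mechanisms, take $b=0$, $r^+=0$, $p_0=p$ and $r=-L^*p/p$. This $r$ is regular, and $p_t=p$ for all $t$. By Theorem 1 and Pinsker's inequality, the distance from each snapshot law to the same law $\mathbb P_{\rm iid}$ tends to zero. For $d\le4$, apply Theorem 1 with $s<2\eta$. ∎

**Part (b).** Take $T=1$, $g(x)=x$ and $r^+=0$. Model 0 has $b=0$, $r=0$, and the standard Gaussian density as $p_0$. Put $\varrho_t=\exp(-c(1-t)\zeta)$. Model 1 has founder density $\varrho_0p_0$ and
$$b=\nabla\log\varrho,\qquad r=\big(\partial_t\varrho+\tfrac12\Delta\varrho\big)/\varrho .$$
Its mean density at time $t$ is $\varrho_t$ times that of Model 0, and $r(1,\cdot)=c\zeta$.

**Step 1: A superprocess representation.** Let $\Phi(\xi)=\prod_{x\in\xi}(1-f(x))$ for a regular $f$ with $0\le f\le1$. The backward equation of the branching process gives $\mathbb E_0\Phi=\exp(-\theta\int p_0w_0)$, where
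$$\partial_sw+\tfrac12\Delta w=w^2,\qquad w_1=\delta f .$$
In Model 1, multiply the corresponding solution by $\varrho$. This gives the same formula, with $w^2$ replaced by $w^2/\varrho$ in the equation.

So the snapshot of Model 1 has the law of a Poisson process with random intensity $\delta Z_1$. Here $Z$ is super-Brownian motion with branching mechanism $w^2/\varrho$ and $Z_0=\theta p_0$. Its martingale problem (Perkins, 2002, §II.5, with time adjoined to the state) says that $\langle Z_s,w_s\rangle$ has drift $\langle Z_s,\partial_sw+\frac12\Delta w\rangle$ and quadratic variation rate $2\langle Z_s,w_s^2/\varrho_s\rangle$. Taking $w$ from Model 0, Itô's formula gives
$$\mathbb E_1\Phi-\mathbb E_0\Phi=\int_0^1\mathbb E\Big[\big\langle Z_s,(\varrho_s^{-1}-1)w_s^2\big\rangle\,e^{-\langle Z_s,w_s\rangle}\Big]ds.\tag{7}$$

**Step 2: Extension to all tests.** Fix $s$ and put $a=1-s$. In Model 0, consider the sampled descendants of one individual at $(s,y)$. Record their genealogy and final traits, but not the paths. Let $\mathbb N_y$ be $\beta$ times the law of this family, restricted to nonempty families. Solving the backward equation with $f=1$ shows that its mass is
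$$\omega_a=\frac{\delta}{1+\delta a}\le\min(\delta,1/a).$$
We also have $w_s(y)=\int(1-\Phi)\,d\mathbb N_y$.

Given $Z_s$, let $\Xi$ be a Poisson process of families with intensity $\mathbb N_Z=\int Z_s(dy)\,\mathbb N_y$. Evaluate $\Phi$ on the union of their leaves. Then (7) reads
$$\mathbb E_1\Phi-\mathbb E_0\Phi=\int_0^1\mathbb E\int Z_s(dy)\,\big(\varrho_s^{-1}(y)-1\big)\iint D_\tau D_{\tau'}\Phi(\Xi)\,\mathbb N_y(d\tau)\,\mathbb N_y(d\tau')\,ds .$$
Both sides integrate $\Phi$ against finite signed measures on configurations. Generating functionals determine such measures, so the identity holds for every bounded measurable $\Phi$.

Let $|\Phi|\le1$ and let $\mathbb B$ be the unit ball. We may assume $Z_s\ne0$, since otherwise the integrand vanishes. Put $f_y=d\mathbb N_y/d\mathbb N_Z$, which is computed in Step 3, and
$$\mathcal K(\tau,\tau')=\int_{\mathbb B}Z_s(dy)\,f_y(\tau)f_y(\tau').$$
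By (P1), $\|\mathbb E[D^2\Phi\mid Z_s]\|_{L^2(\mathbb N_Z^2)}\le\sqrt2$. Also, $0\le\varrho_s^{-1}-1\le2ca\mathbf 1_{\mathbb B}$. The Cauchy–Schwarz inequality gives
$$\mathrm{TV}\le Cc\int_0^1a\;\mathbb E\|\mathcal K\|_{L^2(\mathbb N_Z^2)}\,da.\tag{8}$$

**Step 3: The kernel $\mathcal K$.** This kernel is nonnegative and positive semidefinite. Since $\int Z_s(dy)f_y=1$, its row integrals are at most $\omega_a$. Its operator norm is therefore at most $\omega_a$, and $\|\mathcal K\|_{L^2}^2\le\omega_a\operatorname{tr}\mathcal K$.

Under $\mathbb N_y/\omega_a$, the law of the genealogy does not depend on $y$. Given the genealogy, the leaves are jointly Gaussian with common mean $y$. Their generalized least squares average is sufficient for $y$ and has law $\mathcal N(y,\sigma^2I)$, where $\sigma$ depends only on the genealogy.

Let $\mathsf n(t)$ be the number of lineages at time $t$. Consider any weighted average of the leaves. Its variance per coordinate is the time integral of the sum, over lineages, of the squared total weight descending from each. These totals sum to one at every time. Hence
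$$\sigma^2\ge\int_s^1\frac{dt}{\mathsf n(t)}\ge\frac a{2\,\mathsf n(s+a/2)} .$$
The genealogy is a pure birth process with rate $\omega_{1-t}$ (Nee et al., 1994). This rate is at most $2/a$ for $t\le s+a/2$. So $\mathsf n(s+a/2)$ is dominated by a geometric variable of mean $e$, and $\mathbb E(1+\sqrt a/\sigma)^d\le C$.

Let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2I)$. By sufficiency, $f_y=\varphi_\sigma(z-y)/(Z_s*\varphi_\sigma)(z)$, where $z$ is the least squares average. Thus
$$\operatorname{tr}\mathcal K=\omega_a\,\mathbb E_\sigma\int\frac{\int_{\mathbb B}Z_s(dy)\,\varphi_\sigma(z-y)^2}{\int Z_s(dy)\,\varphi_\sigma(z-y)}\,dz .$$
Tile space with cubes of side $\sqrt a$, and let $I_a$ count those that meet $\mathbb B$ and have positive $Z_s$-mass. The ratio above is at most the supremum of $\varphi_\sigma(z-y)$ over $y$ in these cubes. For one cube, this supremum has integral at most $(1+\sqrt a/\sigma)^d$. Therefore
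$$\|\mathcal K\|_{L^2}\le C\omega_a\sqrt{I_a}.$$

**Step 4: Counting occupied cubes.** We always have $I_a\le Ca^{-d/2}$.

For $d\ge3$ we also use the hitting estimate of Dawson, Iscoe and Perkins (1989). Consider super-Brownian motion with mechanism $w^2$, started from a density at most $\theta$. At a time $s\ge\varepsilon^2$, it charges a given ball of radius $\varepsilon$ with probability at most $C\theta\varepsilon^{d-2}$.

Since $1/\varrho\ge1$, the comparison principle for the log-Laplace equation transfers this bound to $Z$. Take $\varepsilon=\sqrt{da}$ and sum over the cubes to get $\mathbb EI_a\le C\theta/a$. If $s<da$, then $a>1/(d+1)$ and this bound is trivial.

**Step 5: Conclusion.** For $d\le3$, inequality (8) and $\omega_a\le1/a$ give
$$\mathrm{TV}\le Cc\int_0^1a^{-d/4}da\le Cc .$$
For $d\ge4$, use $\omega_a\le\delta$ and split the integral at $a_*=\theta^{-2/(d-2)}$:
$$\mathrm{TV}\le Cc\,\delta\Big(\int_0^{a_*}\sqrt{\theta a}\,da+\int_{a_*}^1a^{1-d/4}da\Big).$$
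The bracket is $O(\log(e\theta))$ for $d\le8$, and $O(\theta^{(d-8)/(2d-4)})$ for $d\ge9$. Since $\delta\,\theta^{(d-8)/(2d-4)}=n/\theta^{\alpha_2}$ when $d\ge9$, the proof is complete. ∎

## B Related Work

**Causal discovery under selection.** Dai et al. (2026) introduced evolutionary selection as a causal model and characterized what conditional independence reveals about it. Their completeness theorems concern that source of information, and they are compatible with our results. Theorem 1 gives the range in which their sampling assumption describes our finite population. Theorem 4 shows what more can be learned outside that range.

**Dynamics from snapshots.** Weinreb et al. (2018) described the ambiguity of a single marginal distribution, and the choice of $r$ in Theorem 5(a) is an instance of it. Guan et al. (2026) identify a gradient drift and a scalar diffusivity from a nonstationary path of marginals. Nguyen and Malysheva (2026) study non-gradient drift from several times, with known diffusion. Closer to our setting, Schlicke (2026) studies the identification of a linear reaction–diffusion system from second-order statistics of one snapshot. We treat nonparametric diffusion, drift and growth together, and determine the sample sizes needed in a single population.

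**Kinship as information.** Contrasts between relatives go back to Felsenstein (1985). FitzJohn (2010) and Neher et al. (2014) infer reproductive success from trees. These methods take a genealogy as input. The short-range pair correlation created by reproduction is well known (Young et al., 2001).

**Borrowed techniques.** Singer and Coifman (2008) used local covariances of independent diffusions to undo a nonlinear mixing, which is the idea behind Theorem 3(a). The recovery of a covariance's leading high-frequency term from one realization appears in Lassas et al. (2008). The role of dimension four parallels Gaussian Matérn fields, whose second irregular term cannot be estimated for $d\le3$ (H. Zhang, 2004) and can be for $d>4$ (Anderes, 2010). The latter paper also cancels the leading term to reach the next one. The use of a logarithmic Sobolev inequality for Poisson approximation follows Kontoyiannis et al. (2005).
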